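# Separating Heritability from Population Stratification with Limited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A trait can be correlated with the genome because genes affect it, or because both depend on ancestry. The usual remedy is to recover the ancestry first. We ask instead how much data is needed to tell the two explanations apart when the population structure is unknown, and may be too weak to recover.

We consider $n$ diploid individuals typed at $k\ge n^{0.99}$ independent loci. Each individual may have its own allele frequencies and its own expected trait value. We show that the optimal error in estimating heritability is $\Theta(\min\{1,\sqrt{k/n}/\log^2 n\})$. A small fixed error therefore takes $\Theta(k/\log^4 k)$ individuals, against $\Theta(\sqrt k)$ in a population known to be homogeneous.

Our estimator runs in polynomial time and does no clustering. When genes have no effect, its error bound holds under every population structure. When they do have an effect, we assume that the effective number of populations is small compared with $n$, and that the effects are not concentrated on the axes of ancestry. The lower bound holds under these assumptions too.

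We also show that $\Theta(k^{2/3})$ individuals are necessary and sufficient for a test which is valid under every structure, and which detects heritability when the sample happens to be homogeneous.

## 1 Introduction

An association study looks for correlation between a trait and the genome. If the sample mixes populations which differ both in allele frequencies and in environment, such correlation appears even when no gene affects the trait. Chaudhuri, Halperin, Rao and Zhou [8] treated this as a clustering problem. They showed that two populations at average squared distance $\gamma$ can be separated once $nk\ge 1/\gamma^2$ and $k\ge1/\gamma$, up to logarithmic factors.

Clustering is only a means of deciding whether genes matter, and structure which is too weak to cluster can still imitate a large genetic effect. In this paper we study the decision itself. We keep the diploid individuals and independent loci of [8], but allow an arbitrary matrix of allele frequencies. The trait is the sum of an arbitrary function of ancestry, an additive genetic effect, and noise. No locus is known to be free of effect. The goal is to estimate the variance $h^2$ of the genetic effect given ancestry.

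Our main result is that the optimal error has order
$$\varepsilon=\frac{\sqrt{k/n}}{\log^2 n},$$
as long as this is below one. Without stratification the optimal error is $\sqrt k/n+1/\sqrt n$. So unknown structure nearly squares the number of individuals needed. The lower bound uses only $O(\log n)$ weak axes of ancestry. The upper bound, for a fixed accuracy, allows $o(n)$ populations with any admixture and any divergence.

For the upper bound, we split each genotype at random into two halves, and compare the first half of each individual with the second half of each other. The resulting kinship matrix is not symmetric. We show that applying an analytic function to it has almost the same effect as applying that function to its expectation, which is positive semidefinite whatever the structure. We then choose a function which is small on the whole positive axis and has slope one at zero. Heritability is read from the slope. For the lower bound, we show that the data reveals only about $\log n$ moments of a certain spectral measure, and that heritability acts like a change in the first of them.

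Our second result concerns a weaker goal. A test must not be misled by any structure, but it needs power only when the sample is in fact homogeneous. The smallest detectable heritability then has order $k^{1/2}n^{-3/4}$.

Diploidy is not needed for clustering [23], but it is needed for validity under every structure. With one bit per locus, any data set is explained perfectly by making each individual its own population.

We do not treat linked loci, and we do not determine the constants. The results are asymptotic.

### 1.1 Related Work

The clustering problem of [8] has a spectral algorithm [3], and its Gaussian version has a known sharp threshold [15]. Association studies commonly adjust for principal components [17]. These detect a divergence $F_{ST}$ only if it exceeds $1/\sqrt{nk}$ [16], and the adjusted tests can fail [2]. For a single regression coefficient, McKennan and Nicolae [14] correct for hidden factors which are strong enough to estimate. Armstrong, Weidner and Zeleneev [1] allow weak factors in panel data, given a bound on their number.

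Heritability is usually estimated from a kinship matrix [11, 22]. The optimal rates without confounding are given by Dicker [10] and by Verzelen and Gassiat [20]. Population structure is known to inflate such estimates [5]. LD score regression [6] addresses this by using variation in linkage between loci, which is absent from our model. We know of no earlier optimal rate under unrestricted stratification.

The closest work mathematically is that of Kong and Valiant [12]. They use spectral moments and polynomial approximation to estimate the variance explained by the best linear predictor, with fewer samples than dimensions and an unknown covariance of bounded norm. Their target includes the part explained by ancestry, which we must remove, and our covariance has no useful norm bound.

We borrow several other ideas. Comparing the two alleles of an individual is the idea behind the score of [8]. That asymmetric noise causes little spectral bias is known from [19, 4] and is used for estimation in [9]. Lower bounds by moment matching appear in [13, 21]. Bounding a differential operator through the noise alone resembles the method of [18]. The test in Section 5 uses a form of the Bulmer effect [7].

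## 2 The Diploid Setup

Individual $i$ has allele frequency $p_{if}\in[0,1]$ at locus $f$. The matrix $p$ is fixed and unknown, and the genotypes $X_{if}\sim\mathrm{Bin}(2,p_{if})$ are independent. We assume that the loci are common variants:
$$d_f=\frac1n\sum_i p_{if}(1-p_{if})\ge d_0$$
for a constant $d_0\in(0,1/5]$. The trait is
$$Y_i=y_i+\sum_f\beta_f\frac{X_{if}-2p_{if}}{\sqrt{d_f}}+e_i .$$
The unknown vector $y$ contains everything that ancestry does to the expected trait, and it may depend on $p$ in any way. The pairs $(X_i,e_i)$ are independent, and $\mathbf E[e_i\mid X_i]=0$.

The *heritability* $h^2=2\|\beta\|^2$ is the variance of the middle term, averaged over individuals. We fix the scale by assuming $\|y\|^2\le n$, $h^2\le1$ and $\mathbf E[e_i^4\mid X_i]\le4$. A *model* is any choice satisfying these conditions. We observe $X$ and $Y$.

Throughout, $n$ is large, $\rho=\sqrt{k/n}$ and $\varepsilon=\rho/\log^2n$. The letters $c,C$ denote positive constants which may depend on $d_0$.

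Let $M_{if}=p_{if}/\sqrt{nd_f}$, and let $M$ have singular values $\lambda_a$ and right singular vectors $u_a$. Put $\psi(\lambda)=\min\{1,|\lambda|/\sqrt\varepsilon\}$ and
$$r=\sum_a\psi(\lambda_a),\qquad \alpha=\sum_a\psi(\lambda_a)^2\langle\beta,u_a\rangle^2 .$$
We call $r$ the *effective number of populations* and $\alpha$ the *alignment*. If all individuals are admixtures of $K$ populations, then $r\le K$. If the effects have independent random signs, then $\mathbf E\alpha\le r\max_f\beta_f^2$.

### 2.1 The Kinship Score

Write $X_{if}=H_{if}+H'_{if}$ as a sum of two bits, choosing their order by a fair coin when $X_{if}=1$. All the bits are then independent, and $H_{if}$ and $H'_{if}$ have mean $p_{if}$. Let $\hat d_f$ be half the fraction of individuals with $X_{if}=1$, so that $\mathbf E\hat d_f=d_f$. Define
$$A_{ij}=\frac1n\sum_f\frac{H_{if}H'_{jf}}{\hat d_f}.$$

Let $\tau=C_1\sqrt\rho$, with $C_1$ as in Lemma 3.1, and let $t=(\log n)/(20\tau)$. Note that $t^{-2}=\Theta(\varepsilon)$. Our estimator is
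$$\hat h^2=\frac2n\,Y^Tg(A)\,Y,\qquad g(s)=\frac{\sin^4(t\sqrt s)}{t^4s}.$$
If some $\hat d_f<d_0/2$, we output zero. The function $g$ is entire, and $g(A)$ can be computed to polynomial accuracy in polynomial time from its Taylor series.

The choice $g(s)=s$ would give a version of the usual moment estimator. With that choice, an axis of ancestry with singular value $\lambda$ can contribute a false heritability of order $\lambda^2$. Principal components miss such an axis until $\lambda^2$ has order $\rho$. Our $g$ has the same slope at zero, but $0\le g\le t^{-2}$ on $[0,\infty)$.

## 3 Kinship Based Estimation

### 3.1 Some Notation

In this section $n^{0.99}\le k\le n^{1.01}$ and $\Lambda=n^{0.01}$. Let $E_{if}=(H_{if}-p_{if})/\sqrt{nd_f}$, and define $E'$ likewise from $H'$. Set
$$L_0=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad \mathcal E=\begin{pmatrix}0&E\\E'^T&0\end{pmatrix},\qquad L=L_0+\mathcal E .$$
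The entries of $\mathcal E$ are independent, and each takes at most two values, of size $O(n^{-1/2})$. Their variances satisfy $s_{ab}=s_{ba}\le C/n$, and $\sum_i s_{if}=1$ for each locus $f$.

We pad vectors indexed by individuals or by loci with zeros, to length $n+k$. With $x=y/\sqrt n$ we have
$$Y/\sqrt n=\eta+e/\sqrt n,\qquad \eta=x+(\mathcal E+\mathcal E^T)\beta .$$
Finally, $\phi(z)=g(z^2)$. Transposition never includes complex conjugation.

### 3.2 Our Results

**Theorem 3.1.** *Let $n^{0.99}\le k\le n^{1.01}$. In every model, with probability at least $1-n^{-0.1}$,*
$$|\hat h^2-h^2|\le C\left(\varepsilon+h^2\,\frac rn+\alpha\right).$$
*In particular, if $h^2=0$, then $|\hat h^2|\le C\varepsilon$ with this probability, for every $p$ and $y$.*

The proof has three steps. Lemma 3.1 confines the spectrum of $L$ to a strip around the real axis, however large $M$ is. Lemma 3.2 computes the resolvent of $L$ on the boundary of the strip, with polynomially small error. Lemma 3.3 evaluates the resulting Cauchy integral on the real axis, where $\phi$ is small.

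**Lemma 3.1.** *If $C_1$ is large enough, the following holds with probability at least $1-e^{-\sqrt n}$. We have $\|\mathcal E\|\le\Lambda$, and*
$$\|(z-SLS)^{-1}\|\le\Lambda/2$$
*for every $z$ with $|\mathrm{Im}\,z|\ge\tau$ and every real diagonal $S$ which is the identity on individuals and has $\|S-I\|\le n^{-0.45}$.*

**Proof:** Let $P,Q$ be fixed matrices of rank at most $\ell$. Hoeffding's inequality and a union bound over nets of two $\ell$-dimensional spheres give
$$\|PEQ\|\le C\|P\|\|Q\|\sqrt{\ell/n},\tag{3.1}$$
except with probability $e^{-\ell}$. The same holds for $E'$.

Suppose first that $k\ge n$ and $S=I$. Let $\Pi$ project onto an $n$-dimensional subspace containing the rows of $M$. By (3.1),
$$\|E\|,\|E'\|\le C\max\{1,\rho\},\qquad \|E\Pi\|,\|E'\Pi\|\le C\sqrt\rho,\qquad\|E(I-\Pi)E'^T\|\le C\rho .\tag{3.2}$$
For the last bound we condition on $E'$.

The block of $z-L$ on the range of $I-\Pi$ is $zI$. Its Schur complement is $z$, minus a real symmetric matrix, minus a matrix of norm at most $C\sqrt\rho+C\rho/\tau\le\tau/2$. The inverse of the complement therefore has norm at most $2/\tau$. Block elimination gives
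$$\|(z-L)^{-1}\|\le\frac2\tau\Big(1+\frac{\|E\|}\tau\Big)\Big(1+\frac{\|E'\|}\tau\Big)\le C\Lambda^{3/4}.$$

If $k<n$, exchange the roles of individuals and loci, so that $\Pi$ has rank $k$. Then (3.1) again gives (3.2), and the same calculation applies.

For general $S$, the matrices $M,E,E'$ have their columns rescaled. Let $\Pi$ project onto the correspondingly rescaled subspace. This moves $\Pi$ by $O(n^{-0.45})$. Each norm in (3.2) changes by $O(\Lambda n^{-0.45})$, which is smaller than its bound. So the argument applies to all $S$ at once. □

Fix $z$ with $|\mathrm{Im}\,z|=\tau$, and let $R_0=(z-L_0)^{-1}$. Then $\|R_0\|\le1/\tau\le\Lambda$. Let $R=(z-L)^{-1}$ if this inverse exists and has norm at most $\Lambda$, and let $R=0$ otherwise. Let $\Gamma$ be diagonal with $\Gamma_{aa}=\sum_b s_{ab}(R_0)_{bb}$, and put
$$U(z)=(x+\Gamma\beta)^TR_0(x+\Gamma\beta)+2\beta^T\Gamma\beta .$$

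**Lemma 3.2.** *For fixed complex unit vectors $u,v$,*
$$\mathbf E|u^T(R-R_0)v|\le C\Lambda^4/\sqrt n,\qquad \mathbf E|\eta^TR\eta-U(z)|\le C\Lambda^8/\sqrt n .$$

**Proof:** For a function $F$ of $L$, let $\Delta_{ab}F$ be its difference quotient when the entry $L_{ab}$ is switched to its other value. We use
$$\mathbf E[\mathcal E_{ab}F]=s_{ab}\mathbf E[\Delta_{ab}F],\qquad \mathrm{Var}\,F\le\sum_{a,b}s_{ab}\mathbf E|\Delta_{ab}F|^2 .\tag{3.3}$$
The first is an identity for two-valued variables, and the second is the Efron–Stein inequality.

Every function to which we apply (3.3) is polynomially bounded. We may therefore estimate on the event of Lemma 3.1, at a negligible cost. On that event $\|\eta\|\le C\Lambda$ and $\|R\|_F\le C\Lambda^2\sqrt n$. Moreover, the resolvent $R^{ab}$ after one switch still has norm at most $\Lambda$, and $\|R^{ab}-R\|\le C\Lambda^2/\sqrt n$.

Write $\mathbf 1_a$ for a coordinate vector. The Sherman–Morrison formula gives
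$$\Delta_{ab}R=\theta_{ab}R\mathbf 1_a\mathbf 1_b^TR,\qquad\theta_{ab}=1+O(\Lambda/\sqrt n).$$
Hence
$$\Delta_{ab}(R\eta)=\theta_{ab}(R\eta)_b\,R\mathbf 1_a+R^{ab}(\beta_b\mathbf 1_a+\beta_a\mathbf 1_b).\tag{3.4}$$
For any vectors $u,v$, Cauchy–Schwarz gives
$$\sum_{a,b}s_{ab}|u_a||R_{ba}||v_b|\le\frac Cn\|u\|\|R\|_F\|v\|\le \frac{C\Lambda^2}{\sqrt n}\|u\|\|v\|.\tag{3.5}$$
The same holds with $R_{ab}$ in place of $R_{ba}$. It holds with $R^{ab}$ in place of $R$ if we replace $\Lambda^2$ by $\Lambda^3$.

*The first bound.* By (3.3), $\mathrm{Var}(u^TRv)\le C\Lambda^4/n$. Since $R-R_0=R_0\mathcal ER$, the mean of $u^T(R-R_0)v$ is, up to a negligible error,
$$\sum_{a,b}s_{ab}(R_0u)_a\,\mathbf E[\theta_{ab}R_{ba}(Rv)_b].$$
This is $O(\Lambda^4/\sqrt n)$ by (3.5). In particular, $\mathbf E|R_{aa}-(R_0)_{aa}|\le C\Lambda^4/\sqrt n$ for each $a$.

*The mean of $\eta^TR\eta$.* Write $\approx$ for equality up to $O(\Lambda^7/\sqrt n)$. For a fixed $u$ of norm at most one, (3.3) and (3.4) give
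$$\mathbf E[u^T\mathcal ER\eta]\approx\sum_{a,b}s_{ab}u_a\,\mathbf E\big[\theta_{ab}R_{ba}(R\eta)_b+R^{ab}_{ba}\beta_b+R^{ab}_{bb}\beta_a\big],$$
$$\mathbf E[u^T\mathcal E^TR\eta]\approx\sum_{a,b}s_{ab}u_b\,\mathbf E\big[\theta_{ab}R_{aa}(R\eta)_b+R^{ab}_{aa}\beta_b+R^{ab}_{ab}\beta_a\big].$$
The first two terms of the first line and the last term of the second are $\approx0$ by (3.5). In the other three terms, replace $\theta_{ab}$ by one and each diagonal entry by that of $R_0$. Since the row sums of $s$ are $O(\Lambda)$ and $\|R\eta\|\le C\Lambda^2$, this costs $O(\Lambda^7/\sqrt n)$. We obtain
$$\mathbf E[u^T\mathcal ER\eta]\approx u^T\Gamma\beta,\qquad \mathbf E[u^T\mathcal E^TR\eta]\approx(\Gamma u)^T\mathbf E[R\eta]+u^T\Gamma\beta.\tag{3.6}$$

The derivation of (3.6) is valid for any fixed $x$ and $\beta$ of norm at most one. It is also valid for $L^T$, which has the same mean and variances as $L$. Apply it to $L^T$, with a fixed unit vector $v$ in place of $\eta$, and take $u=\beta$. Since $\|\Gamma\beta\|\le\Lambda$, transposing and using the first bound gives
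$$\mathbf E[v^TR\mathcal E\beta]\approx0,\qquad\mathbf E[v^TR\mathcal E^T\beta]\approx v^TR_0\Gamma\beta .$$
Thus $v^T\mathbf E[R\eta]\approx v^TR_0(x+\Gamma\beta)$. Now expand the left factor $\eta$ and use (3.6) with $u=\beta$:
$$\mathbf E[\eta^TR\eta]\approx(x+\Gamma\beta)^T\mathbf E[R\eta]+2\beta^T\Gamma\beta=U(z)+O(\Lambda^8/\sqrt n).$$

*The variance of $\eta^TR\eta$.* Let $q_a=|(R\eta)_a|+|(R^T\eta)_a|+|\beta_a|$, so that $\|q\|\le C\Lambda^2$. Expanding the three factors gives
$$|\Delta_{ab}(\eta^TR\eta)|\le Cq_aq_b+C(|\beta_a|+|\beta_b|)\Lambda^3/\sqrt n .$$
By (3.3), the variance is at most $C\Lambda^8/n$. □

Let $\mathcal C$ be the positively oriented boundary of the strip $|\mathrm{Im}\,z|\le\tau$. On $\mathcal C$ we have $|\sin(tz)|^4\le e^{4t\tau}=n^{0.2}$. Therefore
$$|\phi(z)|\le \frac{n^{0.2}}{t^4|z|^2},\qquad\int_{\mathcal C}|\phi(z)|\,|dz|\le n^{0.21}.\tag{3.7}$$

**Lemma 3.3.** $\displaystyle\frac1{2\pi i}\int_{\mathcal C}\phi(z)U(z)\,dz=\|\beta\|^2+O(\varepsilon+h^2r/n+\alpha)$.

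**Proof:** Let $(\mu_j,v_j)$ be an orthonormal eigensystem of $L_0$. Then
$$\Gamma\beta=\sum_j\frac{b_j}{z-\mu_j},\qquad(b_j)_f=\beta_f\sum_is_{if}v_j(i)^2 .$$
We have $\sum_jb_j=\beta$. Let $\pi_j=\frac1n\sum_iv_j(i)^2$, where $i$ ranges over individuals. Then
$$\|b_j\|\le C\|\beta\|\pi_j,\qquad\sum_j\pi_j=1,\qquad\sum_j\pi_j\psi(\mu_j)=\frac rn,\qquad\|\psi(L_0)\beta\|^2=\alpha .$$
In terms of divided differences, the integral equals
$$x^T\phi(L_0)x+2\sum_j\phi(\mu_j)\beta^Tb_j+2\sum_jx^T\phi[\mu_j,L_0]b_j+\sum_{j,l}b_j^T\phi[\mu_j,\mu_l,L_0]b_l .$$

On the real line, $|\phi^{(m)}|\le Ct^{m-2}$ for $0\le m\le3$. So the first two terms are $O(\varepsilon)$. The same bounds give, for real arguments,
$$|\phi[\mu,\lambda]-\phi[0,\lambda]|\le C\sqrt\varepsilon\,\psi(\mu),\qquad|\phi[\mu,\mu',\lambda]-\phi[0,0,\lambda]|\le C(\psi(\mu)+\psi(\mu')).$$
We may therefore replace $\mu_j$ and $\mu_l$ by zero in the last two terms. Since $r\le n$, the cost is
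$$C(\sqrt\varepsilon\|\beta\|+\|\beta\|^2)\,r/n=O(\varepsilon+h^2r/n).$$

What remains is $2x^T\phi[0,L_0]\beta+\beta^T\phi[0,0,L_0]\beta$. Here
$$\phi[0,\lambda]=\frac{\phi(\lambda)}\lambda=O(\sqrt\varepsilon\,\psi(\lambda)),\qquad\phi[0,0,\lambda]=\Big(\frac{\sin t\lambda}{t\lambda}\Big)^4=1+O(\psi(\lambda)^2).$$
The sum is thus $\|\beta\|^2+O(\sqrt{\varepsilon\alpha}+\alpha)$. □

**Proof of Theorem 3.1:** We work on the event of Lemma 3.1. Let $Q$ be the block of $\phi(L)$ indexed by individuals. Cauchy's formula gives $\phi(L)=\frac1{2\pi i}\int_{\mathcal C}\phi(z)R\,dz$, so $\|Q\|\le n^{0.22}$. By Lemma 3.2 and (3.7), $\eta^TQ\eta$ differs from the integral in Lemma 3.3 by $O(n^{-0.19})$ in mean absolute value. In the same sense, each $Q_{ii}$ is within $O(n^{-0.19})$ of $\phi(L_0)_{ii}$, which lies in $[0,t^{-2}]$.

Next we add the noise. Given $H$ and $H'$, the $e_i$ are independent and centered, with bounded fourth moments. So $Y^TQY/n-\eta^TQ\eta$ has conditional variance at most $C\|Q\|^2(1+\|\eta\|^2)/n\le n^{-1/2}$. Its conditional mean is at most $\frac2n\sum_i|Q_{ii}|$ in absolute value. This is $O(\varepsilon)$ plus a term of mean $O(n^{-0.19})$.

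Finally we replace $d_f$ by $\hat d_f$. Let $S$ be diagonal, with entries $1$ on individuals and $\sqrt{d_f/\hat d_f}$ on loci. By Hoeffding's inequality, $\|S-I\|\le n^{-0.45}$ except with probability $1/n$. The matrix $g(A)$ is the block of $\phi(SLS)$ indexed by individuals. With $\hat R=(z-SLS)^{-1}$, we have
$$S\hat RS-R=z\,S\hat RS\,(I-S^{-2})\,R .$$
By Lemma 3.1, this has norm at most $C\Lambda^2\min\{1,n^{-0.45}|z|\}$. Integrating against the first bound in (3.7) gives $\|g(A)-Q\|\le n^{-0.2}$. Also $\mathbf E\|Y\|^2\le Cn$.

Thus $|\hat h^2-h^2|$ is at most $C(\varepsilon+h^2r/n+\alpha)$ plus a term of mean $O(n^{-0.19})$. Since $\varepsilon\ge n^{-0.01}$, Markov's inequality finishes the proof. □

## 4 A Matching Lower Bound

### 4.1 Our Results

**Theorem 4.1.** *Let $k\ge n^{0.99}$. There are two distributions over models with the following properties.*

- *Under the first, $h^2=0$. Under the second, $h^2\ge c\min\{1,\varepsilon\}$.*
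- *Under both, $r\le\log n+3$ and $\alpha\le(\log^2n)/k$.*
- *The two resulting laws of $(X,Y)$ are at total variation distance $o(1)$.*

**Corollary 1.** *Let $k\ge n^{0.99}$, and consider all models with $h^2r/n+\alpha\le\varepsilon$. The smallest error in $h^2$ which an estimator can guarantee with probability $2/3$ is*
$$\Theta\left(\min\left\{1,\frac{\sqrt{k/n}}{\log^2n}\right\}\right).$$

The lower bound in the corollary is Theorem 4.1. The upper bound is Theorem 3.1 if $k\le n^{1.01}$. Otherwise $\varepsilon>1$, and the estimate zero suffices. In particular, a small fixed error $\delta$ takes $\Theta(k/(\delta^2\log^4k))$ individuals.

To prove Theorem 4.1, we build a path of Gaussian laws along which heritability gradually replaces confounding. We show that no test changes its mean appreciably along the path. We then round the Gaussian data to genotypes.

### 4.2 A Gaussian Model

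Fix an integer $1\le J\le\lceil\log n\rceil$ and a number $0<\sigma\le(nk)^{-1/2}$. For a small absolute constant $c_0\le1/48$, let
$$w=\min\{c_0,\ k\sigma/(8J^2)\}.$$
Let $\sigma_l=\sigma(1-\cos(\pi l/J))/2$ for $0\le l\le J$, and let $\ell_l$ be the Lagrange basis polynomials for these nodes. Put $\nu_l=(w/k)\ell_l'(0)$. Differentiating the interpolation formula at $\sigma_0=0$ gives
$$\sum_{l=1}^J\nu_l\sigma_l=\frac wk,\qquad\sum_{l=1}^J\nu_l\sigma_l^j=0\quad(2\le j\le J).\tag{4.1}$$
The numbers $\ell_l'(0)$ alternate in sign. Interpolating the Chebyshev polynomial $T_J(1-2s/\sigma)$, whose values at the nodes are $(-1)^l$, shows that $\sum_l|\ell_l'(0)|=2J^2/\sigma$. Hence $\sum_l|\nu_l|\le1/4$.

For $\theta\in[0,1]$ and $1\le l\le J$, set
$$a_l=\sqrt{(1-\theta)\nu_l^++\theta\nu_l^-},\qquad v=1-\sum_la_l^2\ \ge\ \frac34 .$$
Let $\xi_l\in\mathbb R^n$ and $\zeta_l\in\mathbb R^k$ be independent standard Gaussian vectors. Let $G\in\mathbb R^k$ be independent of them, with density proportional to $\chi(\|G\|^2/k)e^{-\|G\|^2/2}$. Here $\chi$ is a fixed smooth cutoff, equal to one on $[0,2]$ and zero beyond $3$. Put
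$$m=\sum_l\sqrt{\sigma_l}\,\xi_l\zeta_l^T,\qquad y=\sum_la_l\xi_l,\qquad b=\sqrt{\theta w/k}\;G .$$
Let $N$ be an $n\times k$ standard Gaussian matrix and $e^0$ a standard Gaussian vector, independent of each other and of the rest. We write $P_\theta$ for the law of
$$Z=m+N,\qquad Y=y+Nb+\sqrt{v-\|b\|^2}\;e^0 .$$

Fix a test $T(Z,Y)\in[0,1]$, and let $F(m,y,b,v)$ be its mean given these four arguments. Given them, the rows of $(Z,Y)$ are independent Gaussians with covariance
$$\Sigma=\begin{pmatrix}I&b\\b^T&v\end{pmatrix}.$$
Since $\|b\|\le1/4$, we have $\Sigma\succeq I/2$. Let $D$ be the matrix of operators $\partial/\partial m_{if}$, and let $\partial$ be the vector of operators $\partial/\partial y_i$. These operators commute. We write $\langle\mathcal O\rangle=\mathbf E[\mathcal OF]$, where any random coefficients in $\mathcal O$ multiply after the differentiation.

**Lemma 4.1.** *For $q\le J+1$ and each $l$,*
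$$|\langle\partial^T(DD^T)^q\xi_l\rangle|\le2\sqrt{qn}\,\big(4\sqrt{nk}\big)^q .$$

**Proof:** For a polynomial $P=\sum_\kappa c_\kappa z^\kappa$, let $\|P\|^2=\sum_\kappa\kappa!\,c_\kappa^2$. This equals the mean of $|P|^2$ at a standard complex Gaussian vector.

If the covariance were the identity, each derivative of $F$ in the means would be the expectation of $T$ times a Hermite polynomial. Orthogonality would then give $|P(D,\partial)F|\le\|P\|$. Whitening composes $P$ with a linear map of norm at most $\sqrt2$. So for $P$ homogeneous of degree $2q+1$, we have $|P(D,\partial)F|\le2^{q+1/2}\|P\|$.

Apply this with $\xi_l$ fixed, and then average. The left side of the lemma is at most
$$2^{q+1/2}\big(\mathbf E\|(\Theta\Theta^T)^q\|_F^2\big)^{1/2},$$
where $\Theta$ is an $n\times k$ standard complex Gaussian matrix.

By Wick's formula, this expectation is a sum over bijections $\pi$ from the $2q$ factors $\Theta$ to the $2q$ conjugate factors. The factors sharing a locus form the matching $\mathcal B=\{12,34,\dots\}$. Those sharing an individual, together with the two end factors, form $\mathcal A=\{23,45,\dots,(2q)1\}$. Pulling back the matchings of the conjugate factors by $\pi$ gives $\mathcal A_\pi$ and $\mathcal B_\pi$.

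The term of $\pi$ is at most
$$n^{1+\mathrm{cyc}(\mathcal A\cup\mathcal A_\pi)}\,k^{\mathrm{cyc}(\mathcal B\cup\mathcal B_\pi)},$$
where $\mathrm{cyc}$ counts cycles. The extra factor $n$ allows for the end indices, which join the two products instead of closing each one; this rewiring adds at most one cycle.

The pair $(\mathcal A_\pi,\mathcal B_\pi)$ and one value of $\pi$ determine $\pi$. Also, summing over all perfect matchings,
$$\sum_{\mathcal B'}k^{\mathrm{cyc}(\mathcal B\cup\mathcal B')}=k(k+2)\cdots(k+2q-2)\le(2k)^q,$$
since both sides of the equality are the $q$th moment of a $\chi^2_k$ variable. The same holds with $n$ in place of $k$. So the expectation is at most $2qn(4nk)^q$. □

**Lemma 4.2.** $\ \mathrm{TV}(P_0,P_1)\le(J+1)\sqrt n\,\big(4\sigma\sqrt{nk}\big)^{J+1}+o(1)$.

**Proof:** We differentiate $\mathbf EF$ in $\theta$, which enters through $b$, $v$ and the $a_l$. The heat equation for the Gaussian density gives
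$$\nabla_bF=D^T\partial F,\qquad \frac{\partial F}{\partial v}=\tfrac12\,\partial^T\partial F .$$
The contribution of $v$ is therefore $\frac12(\sum_{l\ge1}\nu_l)\langle\partial^T\partial\rangle$.

The contribution of $b$ is $\frac12\sqrt{w/(k\theta)}\,\mathbf E[G^T\nabla_bF]$. Integration by parts in $G$ turns this into
$$\frac w{2k}\langle\partial^TDD^T\partial\rangle$$
plus a term involving $\chi'$. That term is supported on $\|G\|^2\ge2k$. It is at most $\theta^{-1/2}e^{-ck}\mathrm{poly}(n,k)$, and its integral over $\theta$ is $o(1)$.

The contribution of $a_l$ is $\dot a_l\langle\partial^T\xi_l\rangle$. For any row vector $\mathcal O$ of operators with constant coefficients, integration by parts in $\xi_l$ and then in $\zeta_l$ gives
$$\langle\mathcal O\xi_l\rangle=a_l\langle\mathcal O\partial\rangle+\sqrt{\sigma_l}\,\langle\mathcal OD\zeta_l\rangle=a_l\langle\mathcal O\partial\rangle+\sigma_l\langle\mathcal ODD^T\xi_l\rangle .$$
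Apply this $J+1$ times, and use $a_l\dot a_l=-\nu_l/2$. The contribution becomes
$$-\frac{\nu_l}2\sum_{j=0}^J\sigma_l^j\langle\partial^T(DD^T)^j\partial\rangle+\dot a_l\,\sigma_l^{J+1}\langle\partial^T(DD^T)^{J+1}\xi_l\rangle .$$

Now sum over $l$ and use (4.1). The terms with $j=0$ cancel the contribution of $v$. The terms with $j=1$ cancel the main contribution of $b$. The terms with $2\le j\le J$ vanish. We bound the remainders by Lemma 4.1, using
$$\sum_l\int_0^1|\dot a_l|\,d\theta=\sum_{l\ge1}\sqrt{|\nu_l|}\le\sqrt J/2 .$$
Since $T$ was arbitrary, the lemma follows. □

### 4.3 From Gaussians to Genotypes

Let $N'$ be a fresh standard Gaussian matrix. We *round* $Z$ to
$$X_{if}=\mathbf 1\{Z_{if}+N'_{if}>0\}+\mathbf 1\{Z_{if}-N'_{if}>0\}.$$

**Lemma 4.3.** *For $\theta\in\{0,1\}$, the rounding of $P_\theta$ is within $o(1)$ in total variation of a mixture of models with $r\le J+2$ and $\alpha\le(\log^2n)/k$. These models have $h^2=0$ if $\theta=0$, and $h^2\ge w/4$ if $\theta=1$.*

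**Proof:** Condition on $m,y,b$. Since $N+N'$ and $N-N'$ are independent, the $X_{if}$ are independent $\mathrm{Bin}(2,p_{if})$ variables. Here $p_{if}=\Phi(m_{if}/\sqrt2)$, and $\Phi$ is the normal distribution function.

We have $\mathbf Em_{if}^4\le C(J\sigma)^2$ and $\mathbf Em_{if}^6\le C(J\sigma)^3$. So with probability $1-o(1)$,
$$\sum_{i,f}m_{if}^6\le n^{-0.9},\qquad\|y\|^2\le n,\qquad\|b\|^2\ge\theta w/2 .$$
Assume these bounds. Then $\max|m_{if}|=o(1)$, and so $d_f\ge1/5$.

Regressing each of the two Gaussians on its own bit gives
$$\mathbf E[N_{if}\mid X]=\kappa(m_{if})(X_{if}-2p_{if}),$$
where $\kappa$ is smooth and even, with $\kappa(0)=2/\sqrt\pi$. Hence
$$Y_i=y_i+\sum_fb_f\,\kappa(m_{if})(X_{if}-2p_{if})+e_i,$$
$$e_i=\sum_fb_f\big(N_{if}-\mathbf E[N_{if}\mid X]\big)+\sqrt{v-\|b\|^2}\;e_i^0 .$$
Given $X_i$, the noise $e_i$ is centered. Its fourth moment is at most $(3^{1/4}+C\|b\|)^4$, which is at most $4$ if $c_0$ is small.

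Now replace $\kappa(m_{if})$ by $\kappa(0)$ in the formula for $Y_i$, keeping $e_i$. This moves $Y$ by a vector whose expected squared length is at most $C\sum_{i,f}b_f^2m_{if}^4$. That quantity has mean $O(J^2/k)=o(1)$. The shift is independent of $e^0$, whose coefficient is bounded below. So the change in total variation is $o(1)$.

The result is a model with $\beta_f=\kappa(0)b_f\sqrt{d_f}$. Its heritability is $(8/\pi)\sum_fb_f^2d_f$. This is zero for $\theta=0$, and lies in $[w/4,1]$ for $\theta=1$.

Finally, $p_{if}=\frac12+m_{if}/(2\sqrt\pi)+O(|m_{if}|^3)$. So $M$ is a matrix of rank at most $J+1$ plus a remainder of Frobenius norm $O(n^{-0.95})$. The singular values of the remainder sum to $O(n^{-0.45})$. Since $\varepsilon\ge n^{-0.01}$, Weyl's inequalities give $r\le J+2$. The vector $b$ is independent of $p$ and rotationally invariant, so $\alpha$ has mean $O(J/k)$ on these events. Markov's inequality gives the bound on $\alpha$. Conditioning on all the required events changes the law by $o(1)$. □

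**Proof of Theorem 4.1:** Take $J=\lceil\log n\rceil$ and $\sigma=1/(12\sqrt{nk})$. Then $w=\min\{c_0,\rho/(96J^2)\}$, and Lemma 4.2 gives $\mathrm{TV}(P_0,P_1)=o(1)$. Rounding cannot increase this distance. Lemma 4.3 completes the proof. □

## 5 Homogeneous Samples

Call a model *homogeneous* if all rows of $p$ are equal. An investigator may believe that a sample is homogeneous, and still want a conclusion which holds if that belief is wrong. Call a test *$\delta$-valid* if it rejects with probability at most $\delta$ in every model with $h^2=0$.

**Theorem 5.1.** *Fix $\delta\in(0,1/4)$ and let $k\ge n$. The following hold, with constants depending also on $\delta$.*

1. *There is a $\delta$-valid test, running in time $O(nk)$, which rejects with probability at least $1-\delta$ in every homogeneous model with $h^2\ge Ck^{1/2}n^{-3/4}$.*
2. *Every $\delta$-valid test rejects with probability at most $2\delta$ in some homogeneous model with $h^2\ge c\min\{1,k^{1/2}n^{-3/4}\}$.*

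For a small fixed heritability, the threshold is thus $n=\Theta(k^{2/3})$. The idea of the test is that ancestry can only make the two halves of a genome positively correlated. If both halves affect the trait, then adjusting for the trait makes them negatively correlated.

**Proof of part 1:** Pair the individuals, and subtract the data within each pair. This gives $2s$ independent differences $(\tilde H_i,\tilde H_i',\tilde X_i,\tilde Y_i)$, where $s=\lfloor n/4\rfloor$. Let
$$u=\frac1s\sum_{i\le s}\tilde X_i\tilde Y_i,$$
and let $\hat u=u/\|u\|$, or any unit vector if $u=0$. For a large constant $K$, we reject if $V<-K\sqrt n$, where
$$V=\sum_{i>s}\big(\hat u^T\tilde H_i-n^{-1/4}\tilde Y_i\big)\big(\hat u^T\tilde H'_i-n^{-1/4}\tilde Y_i\big).$$

Condition on $\hat u$. The two factors of term $i$ have the same mean $\mu_i$, and they have bounded central fourth moments. So $\mathrm{Var}\,V\le C(n+\sum_i\mu_i^2)$.

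If $\beta=0$, the covariance of the two factors is $n^{-1/2}\mathrm{Var}\,\tilde Y_i\ge0$. Then $\mathbf EV\ge\sum_i\mu_i^2$. By Chebyshev's inequality, the probability of rejection is at most
$$\frac{C(n+\sum_i\mu_i^2)}{(K\sqrt n+\sum_i\mu_i^2)^2}\le\delta .$$

Now suppose the model is homogeneous. Let $\bar\beta_f=\beta_f\sqrt{d_f}$, so that $\|\bar\beta\|^2=\Theta(h^2)$. Then $\mathbf Eu=4\bar\beta$, and $u$ has variance $O(1/n)$ in every direction. With probability at least $1-\delta/2$, we therefore have $\|u\|\le C\rho$ and $u^T\bar\beta\ge2\|\bar\beta\|^2$. In that case $\hat u^T\bar\beta\ge ch^2/\rho$.

Given such a $\hat u$, we have $\sum_i\mu_i^2=O(\sqrt n)$, so $\mathrm{Var}\,V=O(n)$. Also
$$\mathbf EV=-4sn^{-1/4}\,\hat u^T\bar\beta+O(\sqrt n).$$
This is below $-2K\sqrt n$ once $h^2\ge C\rho n^{-1/4}$. Chebyshev's inequality gives the claimed power. □

**Proof of part 2:** Use Section 4.2 with $J=1$ and $\sigma=c'n^{-1/4}(nk)^{-1/2}$. Then $w=\Theta(\min\{1,\rho n^{-1/4}\})$. For small $c'$, Lemma 4.2 gives $\mathrm{TV}(P_0,P_1)\le\delta/2$.

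Since $\nu_1>0$, we have $a_1=0$ under $P_1$. So $m=\sqrt\sigma\,\xi_1\zeta_1^T$ is independent of $(b,Y)$. Let $P_1'$ be the law obtained by setting $m=0$. We claim that $\mathrm{TV}(P_1,P_1')=o(1)$.

Given $(b,Y)$, the rows of $N$ are independent Gaussians with covariance at least $I/2$. It therefore suffices to compare $m+N/\sqrt2$ with $N/\sqrt2$. Condition on $\|\xi_1\|^2\le2n$, which has probability $1-o(1)$. With primes denoting independent copies, the second moment of the likelihood ratio is
$$\mathbf Ee^{2\langle m,m'\rangle}=\mathbf E\big(1-4\sigma^2(\xi_1^T\xi_1')^2\big)^{-k/2}\le\mathbf Ee^{4k\sigma^2(\xi_1^T\xi_1')^2}\le\frac{1+o(1)}{\sqrt{1-16nk\sigma^2}}=1+o(1).$$
This proves the claim.

As in Lemma 4.3, the rounding of $P_1'$ is within $o(1)$ of a mixture of models with $h^2\ge w/4$. These models have $p_{if}=1/2$ throughout, so they are homogeneous. The rounding of $P_0$ is within $o(1)$ of a mixture of models with $h^2=0$. A $\delta$-valid test therefore has average power at most $3\delta/2+o(1)$ over the homogeneous mixture. □
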